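# Minimax-Optimal Adaptive Inverse Reinforcement Learning from an Unknown Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive inverse reinforcement learning (IRL) reconstructs a cost function from the iterates of a learner that is still minimizing it. Existing guarantees assume that the update rule is known or that the gradients are observed. We show that neither is needed for a generic non-convex cost, although for a convex cost the iterates of an unknown rule may reveal only the minimizer.

First, in dimension $N\ge2$, we determine exactly where the cost is identifiable under an unknown first-order optimizer: on the closure of the set of points that share their gradient with another point. All local minima lie in one component of this set, so their ranking is identified.

Second, when the gradient noise has a Gaussian component, three points with a common gradient and Hessians in general position suffice to calibrate a monotone optimizer. For $N\ge3$, a cost with $s+1\ge\lfloor N/2\rfloor+4$ derivatives is then recovered on the explored region, up to scale and shift, with uniform error $O((\log n/n)^{(s+1)/(2s+N)})$ from $n$ steps. No better rate is available even to an observer who sees the noisy gradients and chooses where they are evaluated. The result covers clipped, normalized, sign-based and Langevin updates, as well as re-initialized Adam.

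## I. Introduction

An observer watches an optimizer descend a cost $J:\mathbb R^N\to\mathbb R$. It sees the iterates, but is told neither the cost nor the algorithm. Can it recover $J$, and how many steps must it watch? We show that for a generic non-convex cost it can, and that not knowing the algorithm need not affect the rate.

$$
J\ \xrightarrow{\ \text{noisy gradients (hidden)}\ }\ \boxed{\text{unknown optimizer}}\ \xrightarrow{\ \text{iterates}\ }\ \boxed{\text{inverse learner}}\ \longrightarrow\ \hat J
$$

### A. Context

*1) Adaptive IRL with a known rule.* Krishnamurthy and Yin [2] reconstruct $J$ by passing the gradients of a stochastic gradient descent (SGD) to a passive Langevin sampler. Snow and Krishnamurthy [1] give a finite-sample analysis of this scheme. Their inverse learner knows the re-initialization distribution, and obtains each gradient by dividing a step by the step size.

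This division works only for plain SGD. A step that is clipped, normalized, replaced by its sign or preconditioned is a distorted image of the gradient, and an outside observer rarely knows the distortion.

*2) Why is an unknown rule an obstacle?* Let $J$ be smooth and strongly convex, with minimizer $\theta^*$ and convex conjugate $J^*$. Consider the dual-space preconditioned rule [8] that answers the gradient $p$ with the step $-\eta(\nabla J^*(p)-\nabla J^*(0))$. Its iterates satisfy

$$\theta_{i+1}-\theta^*=(1-\eta)(\theta_i-\theta^*),\tag{1}$$

whatever $J$ is. All strongly convex costs with the same minimizer can therefore produce identical data. This is an instance of the observation of Armstrong and Mindermann [6] that behavior cannot in general be decomposed into a reward and a planner. We show that for first-order learners, non-convexity removes the obstruction.

### B. Unknown Forward Learners. Extension of [1]

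Snow and Krishnamurthy ask which forward processes beyond SGD can be treated. They name Adam, Langevin dynamics and processes that never re-initialize, and they leave an unknown initial distribution to future work. Theorem 2 treats these cases with the gradients hidden, and attains the optimal rate. Our proofs do not use the results of [1].

The recent Malliavin method [3] removes the kernel from passive Langevin dynamics, but assumes a Langevin learner whose gradients and Hessians are observed. Other work on learning from a learner assumes soft policy improvement [4], or gradient ascent with unknown step sizes and a linear reward model [5]. Identifiability results for classical IRL, such as [7], also fix the behavioral model. We know of no earlier guarantee in which the cost and the update rule are both unknown and nonparametric.

The closest ideas come from photometric stereo, where brightness is a function of the gradient of a surface. Hertzmann and Seitz [10] exploit the fact that points with equal normals look alike. Belhumeur, Kriegman and Yuille [9] use integrability to reduce an unknown *linear* distortion to the ambiguity $J\mapsto aJ+\langle b,\cdot\rangle$. Unknown isotropic reflectances are treated in [11]. Symmetry of Jacobians also serves for identification in econometrics [12].

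### C. Main Results and Proof Technique

Call two distinct points *twins* if $\nabla J$ takes the same value at both.

*Main Results (Informal).* Under an unknown first-order learner, a generic cost is identifiable exactly on the closure of the set of twins (Theorem 1). If the learner's mean step is a monotone entire function of the gradient, as it is for standard optimizers under Gaussian noise, then one generic triple of twins suffices to recover the whole cost (Theorem 2). The rate matches a lower bound for observers with full access to noisy gradients (Theorem 3).

*Proof Technique.* A first-order learner behaves identically at twins. Any competing explanation $\tilde J$ must therefore satisfy $\nabla\tilde J=\chi\circ\nabla J$ for some map $\chi$. Hence $D\chi\,\nabla^2J$ is symmetric, with the same matrix $D\chi$ at all twins. A parity argument shows that twins come in groups of at least three, and three generic Hessians force $\chi$ to be a dilation plus a translation.

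For the rate, we carry out this argument in a weak norm. This calibrates the optimizer more accurately than the cost itself can be estimated, so the calibration error is negligible. We use multiscale residual fitting in the style of Nemirovski [13], and polynomial extrapolation in the style of Demanet and Townsend [14]. That derivative data improve nonparametric rates is known; see [15].

### D. Organization

Section II models the forward learner and Section III introduces rigid triples. Sections IV and V state the main results, and Section VI gives applications. Sections VII and VIII prove Theorem 2. The Appendix contains the remaining proofs.

## II. Modeling an Unknown Forward Learner

Throughout, $N\ge2$. The forward learner works in runs. A run starts at a point drawn from an unknown distribution $\pi_0$, with the internal state reset. At each iterate $\theta$ the learner receives $\nabla J(\theta)+\xi$, with i.i.d. additive noise as in [1]. It computes its step from the gradients received so far. We use only the following consequence of this description.

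**Definition 1.** A *first-order learner* is a family of Markov kernels giving the law of the next step, and of the decision to restart. This law depends only on the earlier steps of the current run and on the true gradients at its iterates.

Thus the learner is told neither its position nor the value of $J$. Let $Q(\cdot\mid p)$ be the law of its first step when the gradient is $p$. When it exists, the *mean response* is

$$\Psi(p)=-\int y\,Q(dy\mid p).$$

We call the learner:

- *informative* if $p\mapsto Q(\cdot\mid p)$ is injective and weakly continuous;
- *descending* if $\Psi(0)=0$ and $\langle\Psi(p),p\rangle>0$ for $p\ne0$;
- *analytic* if $p\mapsto\int\phi\,dQ(\cdot\mid p)$ is real analytic for every bounded continuous $\phi$.

Every update rule is analytic if the noise has an independent nondegenerate Gaussian component, because these integrals are then Gaussian convolutions of bounded functions.

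The inverse learner records pairs $(\theta_i,Y_i)$, each consisting of a point and the step taken from it. For a rule without memory it may record every step. For a rule with memory, such as Adam, it records the first step of each run.

## III. Twin Points and Rigid Triples

The *twin set* $\Omega$ of $J$ is the closure of the set of points that have a twin. For symmetric matrices $H_1,H_2,H_3$, put

$$S_i(M)=MH_i-H_iM^{\mathsf T},\qquad 
\varrho(H_1,H_2,H_3)=\min_{\operatorname{tr}M=0,\ \|M\|_F=1}\Big(\sum_{i=1}^3\|S_i(M)\|_F^2\Big)^{1/2}.$$

Since $S_i(I)=0$, we have $\varrho>0$ exactly when the only matrices $M$ with all $MH_i$ symmetric are multiples of $I$.

**Definition 2.** Three points form a *rigid triple* of $J$ if they have the same gradient, their Hessians are invertible, and these Hessians have $\varrho>0$.

**Lemma 1.**

(a) The triples of symmetric matrices that have $\varrho=0$ or a singular member form a proper algebraic set.

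(b) Let $J,\tilde J\in C^3$, and suppose that twins of $J$ are twins of $\tilde J$. Then near the points of any rigid triple of $J$, we have $\nabla\tilde J=a\nabla J+b$ for constants $a\in\mathbb R$ and $b\in\mathbb R^N$.

*Proof.* (a) The condition $\varrho=0$ is the vanishing of a Gram determinant, so one example outside the set suffices. Take $H_1=I$, $H_2=\operatorname{diag}(1,\dots,N)$ and $H_3=I+\mathbf 1\mathbf 1^{\mathsf T}$. The conditions $S_i(M)=0$ successively make $M$ symmetric, diagonal and scalar.

(b) Let $\vartheta_i$ be the three local inverses of $\nabla J$. By hypothesis, $\chi=\nabla\tilde J\circ\vartheta_i$ does not depend on $i$. The matrices $D\chi\,\nabla^2J(\vartheta_i)=\nabla^2\tilde J(\vartheta_i)$ are symmetric, and $\varrho>0$ is an open condition. Hence $D\chi(p)=\lambda(p)I$ locally. Given $j$, choose $l\ne j$. Then

$$\partial_j\lambda=\partial_j\partial_l\chi^l=\partial_l\partial_j\chi^l=0.\qquad\blacksquare$$

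*Example.* The double well $J(x,y)=(x^2-1)^2+(y-x^2)^2$ has stationary points $(\pm1,1)$ and $(0,0)$, with Hessians

$$\begin{pmatrix}16&\mp4\\ \mp4&2\end{pmatrix},\qquad\begin{pmatrix}-4&0\\0&2\end{pmatrix}.$$

These are invertible and span the symmetric matrices, so the three points form a rigid triple.

Some condition of this kind is necessary. SGD on $J_1(x)+J_2(y)$ cannot be distinguished from SGD on $J_1(x)+2J_2(y)$ with the step size halved and the noise doubled in the second coordinate.

## IV. Main Result I. Identifiability under an Unknown Optimizer

### A. Assumptions

**A1.** $J\in C^\infty(\mathbb R^N)$, and $\nabla^2J\succeq\mu I$ outside some ball, for some $\mu>0$.

**A2.** The following hold.

(a) Zero is a regular value of $\nabla J$. The Hessian is invertible almost everywhere and is nowhere the zero matrix.

(b) There is no point $x$ and unit vector $u$ with $\nabla^2J(x)u=0$ and $\nabla^3J(x)[u,u,\cdot]=0$.

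(c) For almost every $p$, any three distinct solutions of $\nabla J=p$ form a rigid triple.

A1 plays the role of the dissipativity assumption in [1]. A2 holds generically, in the following sense.

**Proposition 1.** Let $J$ satisfy A1. There is a cutoff $\zeta\in C_c^\infty$ such that $J+\zeta q$ satisfies A1 and A2 for Lebesgue-almost every sufficiently small polynomial $q$ of degree at most $8$.

### B. Main Result and Discussion

**Theorem 1 (The identifiable region).** Let $J$ satisfy A1 and A2.

(i) *Geometry.* The twin set $\Omega$ is compact and contains every point where $J$ exceeds its convex envelope. Points of rigid triples are dense in $\Omega$. Twins lie in the same connected component of $\Omega$. In particular, if $J$ has several stationary points, they all lie in one component $\Omega_0$.

(ii) *Identification.* Suppose that an informative learner on $J$ and an informative learner on some $\tilde J\in C^\infty$ have the same first-step law from almost every starting point. Then on each component of $\Omega$ there are constants $a,b,c$ with

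$$\tilde J=aJ+\langle b,\cdot\rangle+c.\tag{2}$$

If both learners are analytic and $J$ is non-convex, a single relation (2) holds on all of $\mathbb R^N$. If both are descending, then $a>0$ and $b=0$, both on $\Omega_0$ and in this global relation.

(iii) *Converse.* Fix an informative learner on $J$ and any $\varphi\in C_c^\infty(\mathbb R^N\setminus\Omega)$. For all small $|t|$, some informative learner on $J+t\varphi$ generates the same law for the entire sequence of iterates. It can be taken descending if the original learner is descending with continuous $\Psi$ and the support of $\varphi$ contains no stationary point.

*Discussion.* When $\pi_0$ has a positive density, the law of the data determines the first-step law from almost every point. For descending learners, (i) and (ii) then show that the data determine which local minimum is the global one, and the ratios of all differences between critical values. This needs no assumption on the form of the rule or on the noise distribution.

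By (iii), outside $\Omega$ the cost can be perturbed freely within the class of Definition 1. Going beyond $\Omega$ requires further structure, such as analyticity.

## V. Main Result II. Reconstructing the Cost at the Minimax Rate

### A. Assumptions

Fix $R,L\ge1$ and put

$$\Theta=[-R,R]^N,\qquad \Theta^+=[-R-1,R+1]^N,\qquad k=\lfloor N/2\rfloor+1.$$

Fix an integer $s\ge k+2$. The $C^j$ norm is the largest supremum norm of a partial derivative of order at most $j$. Assumptions A1 and A2 are not needed in this section.

**A3 (Cost).** $\|J\|_{C^{s+1}(\Theta^+)}\le L$, and $\Theta$ contains a rigid triple $x_1,x_2,x_3$ whose Hessians satisfy $\|H_i^{-1}\|\le L$ and $\varrho\ge1/L$.

**A4 (Optimizer).** The map $\Psi:\mathbb R^N\to\mathbb R^N$ has $\Psi(0)=0$ and extends to an entire map. For $z\in\mathbb C^N$ and $p,u\in\mathbb R^N$,

$$|\Psi(z)|\le Le^{L|z|^2},\qquad \langle D\Psi(p)u,u\rangle\ge L^{-1}e^{-L|p|^2}|u|^2.$$

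**A5 (Data).** For $i\le n$,

$$Y_i=-\Psi(\nabla J(\theta_i))+\kappa_i+\varepsilon_i,\qquad|\kappa_i|\le\kappa.$$

There is a filtration for which $\theta_i$ is $\mathcal F_i$-measurable, $\varepsilon_i$ is $\mathcal F_{i+1}$-measurable, and $\mathbb E[e^{\langle t,\varepsilon_i\rangle}\mid\mathcal F_i]\le e^{L^2|t|^2/2}$ for all $t$.

*Discussion of assumptions.* By Theorem 1(i), every non-convex cost satisfying A1 and A2 satisfies A3 for large $R$ and $L$. Section VI verifies A4 and A5, with $\kappa=0$, for standard optimizers. The term $\kappa$ allows the model to be misspecified. The points $\theta_i$ may depend arbitrarily on the past.

### B. Reconstruction Procedure

A *test function of radius* $r\le1$ is a function $\phi\in C^k(\mathbb R^N)$ supported in a closed ball of radius $r$ inside $\Theta^+$, with $|\partial^\alpha\phi|\le r^{-N/2-|\alpha|}$ for $|\alpha|\le k$. For a bounded vector field $g$, let

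$$\|g\|_*=\sup_\phi\Big|\int g\phi\Big|,$$

where the supremum is over test functions of all radii.

**Algorithm 1 (Joint fit of cost and optimizer).**

1. Set $h=(\log n/n)^{1/(2s+N)}$. Partition $\Theta^+$ into equal cubes of side $\Delta\in[\tfrac12h^{2+1/N},h^{2+1/N}]$. Set $m=\lceil n\Delta^N/L\rceil$.
2. For each cell $I$, let $V_I$ consist of the first $m$ indices $i$ with $\theta_i\in I$.
3. For a vector field $v'$, let $\mathcal E[v']$ be the residual field equal to $m^{-1}\sum_{i\in V_I}(Y_i+v'(\theta_i))$ on $I$.
4. Return a pair $(\hat J,\hat\Psi)$ that minimizes $\|\mathcal E[\Psi'\circ\nabla J']\|_*$ to within $\sqrt{\log n/n}$. The search is over $\|J'\|_{C^{s+1}(\Theta^+)}\le L$ and $\Psi'$ satisfying A4.

A measurable choice is obtained by searching a countable dense set of candidates. The algorithm uses only $N,s,R,L$ and the data. It is not told where the rigid triple is.

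We say that *coverage* holds if every cell is visited at least $m$ times. Suppose that each $\theta_i$ has, given the earlier points, a density of at least $2/L$ on $\Theta^+$. By a Chernoff bound, coverage then fails with probability at most

$$(2R+2)^N\Delta^{-N}\exp\big(-n\Delta^N/(4L)\big).\tag{3}$$

Since $2s+N\ge2N+5$, the quantity $n\Delta^N$ grows as a positive power of $n$.

### C. Main Result and Discussion. Finite-Sample Bound

The scale of $J$ can be absorbed into the optimizer, so we compare costs after normalizing their range. Let $\operatorname{osc}f=\max_\Theta f-\min_\Theta f$ and $f^\sharp=(f-\min_\Theta f)/\operatorname{osc}f$. For constant $f$, set $f^\sharp=0$.

**Theorem 2 (Finite-sample bound).** Assume A3–A5. If $N\ge3$, let $\gamma=(2s+2)/(2s+N)$. If $N=2$, fix any $\gamma\in(0,1)$. There is $C=C(N,s,R,L,\gamma)$ such that for $n\ge3$, outside an event of probability at most $1/n$, coverage implies

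$$\sup_\Theta|\hat J^\sharp-J^\sharp|\le C\Big(\sqrt{\frac{\log n}{n}}+\kappa\Big)^{\gamma}.\tag{4}$$

On the same event, $\sup_{|p|\le\sqrt NL}|\hat\Psi(ap)-\Psi(p)|$ obeys the same bound for some $a\in[1/C,C]$.

**Theorem 3 (Lower bound with gradient access).** Let $L$ be large enough that some cost satisfies A3 with $L/2$ in place of $L$. Suppose an observer chooses $n$ points adaptively and sees $\nabla J(\theta_i)+\xi_i$, with independent $\xi_i\sim\mathcal N(0,I)$. There is $c>0$ such that for all large $n$ and every such observer, some $J$ satisfying A3 gives

$$\mathbb P\Big(\sup_\Theta|\hat J^\sharp-J^\sharp|\ge c\,(\log n/n)^{(s+1)/(2s+N)}\Big)\ge\tfrac12 .$$

*Optimality.* For $\kappa=0$ and $N\ge3$, the two bounds agree up to a constant, including the logarithm. For $N=2$ they agree up to an arbitrarily small power of $n$.

*Gibbs sampling.* Consider the probability measures on $\Theta$ proportional to $e^{-\beta\hat J^\sharp}$ and $e^{-\beta J^\sharp}$. Their log-density ratio is at most $2\beta$ times the bound (4) in absolute value. The Gibbs measures targeted in [1], [2] are therefore recovered on $\Theta$, up to the unit of temperature.

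*Limitations.* The dimension is fixed, and the extrapolation step makes $C$ very large. Step 4 is a non-convex batch problem, and we make no claim about its running time.

## VI. Illustrative Applications

### A. Standard Optimizers

Let $U$ be convex, even and coercive. Let $\Phi$ be a measurable selection of its subdifferential, and assume that $\Phi$ is the sum of a Lipschitz map and a bounded map. Consider the step

$$Y=-\Phi(\nabla J(\theta)+\xi'+\xi'')+\xi_0.\tag{5}$$

The three noises are independent of each other and of the past, and have fixed laws. Here $\xi'$ is symmetric and sub-Gaussian, $\xi''\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $\xi_0$ is centered and sub-Gaussian.

**Proposition 2.** The rule (5) satisfies A4 and A5, with $\kappa=0$, for some $L$. It is informative, descending and analytic.

| Forward learner | $U(g)$ |
|---|---|
| Preconditioned SGD or Langevin dynamics; first step of momentum | $\frac12g^{\mathsf T}Pg$, with $P\succ0$ |
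| SGD with the stopping threshold of [1] | $\frac\eta2\max(\lVert g\rVert_2^2,c_{opt}^2)$ |
| Clipped SGD | Huber function of $\lVert g\rVert_2$ |
| Normalized SGD; sign SGD | $\eta\lVert g\rVert_2$; $\eta\lVert g\rVert_1$ |
| First step of Adam | $\eta\sum_j\big(\lvert g_j\rvert-\epsilon\log(1+\lvert g_j\rvert/\epsilon)\big)$ |
| Orthogonalized matrix updates | $\eta$ times the nuclear norm |

The inverse learner need not know which row applies, nor its parameters or noise laws, beyond the bound $L$.

### B. Restarts, Populations and Single Trajectories

If the recorded points are restarts from an unknown $\pi_0$ with density at least $2/L$ on $\Theta^+$, then (3) applies. No smoothness of $\pi_0$ is needed.

Each run may also use a rule drawn independently from a finite population of rules (5). The mean response is then an average of maps satisfying A4, so it satisfies A4 too. The variation between rules contributes bounded centered noise at points of $\Theta^+$.

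Finally, let a memoryless rule (5), with $\xi_0$ nondegenerate Gaussian, generate one trajectory that keeps returning to $\Theta^+$. Clipped Langevin dynamics on a confining cost is an example. Record the steps that start in $\Theta^+$. From any such point, the next iterate has a density bounded below on $\Theta^+$. Thus (3) applies for large $L$, with no re-initialization.

## VII. Preliminaries for the Proof of Theorem 2

Fix an open cube $B\subset\mathbb R^N$. For a scalar, vector or matrix function $g$ on $B$, define

$$|g|_{-j}=\sup\Big\{\Big|\int g\phi\Big|:\ \phi\in C_c^j(B),\ \|\phi\|_{C^j}\le1\Big\}.$$

This quantity is nonincreasing in $j$. Integration by parts and the Leibniz rule give

$$|\partial_lg|_{-j-1}\le|g|_{-j},\qquad|fg|_{-j}\le C\|f\|_{C^j}|g|_{-j}.\tag{6}$$

Similarly, $\|fg\|_*\le C\|f\|_{C^k}\|g\|_*$ and $\|g\|_*\le C\|g\|_\infty$.

Fix $\phi_0(p)=\prod_l\psi_l(p_l)\in C_c^\infty(B)$, where each $\psi_l$ is nonnegative with integral one. The following lemmas are proved in Appendix C.

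**Lemma 2 (Weak Poincaré inequality).** For $g\in C^1(B)$,

$$\Big|g-\int g\phi_0\Big|_{-j}\le C|Dg|_{-j}.$$

**Lemma 3 (Extrapolation).** Let $B\subset\{|p|\le\rho\}$ and $\epsilon,\tau\in(0,1)$. Suppose that $G$ is entire, real on $\mathbb R^N$, and satisfies $|G(z)|\le C_0e^{C_0|z|^2}$ and $|G|_{-j}\le C_0\tau$. Then

$$\sup_{|p|\le\rho}|G(p)|\le C\tau^{1-\epsilon},$$

where $C$ depends only on $N,j,\rho,\epsilon,C_0$ and the side of $B$.

**Lemma 4 (Noise).** Let $Z$ equal $m^{-1}\sum_{i\in V_I}\varepsilon_i$ on each cell $I$, where $V_I$ may have fewer than $m$ elements. Under A5,

$$\mathbb P\big(\|Z\|_*>C\sqrt{\log n/n}\big)\le1/n.$$

## VIII. Proof of the Main Result (Theorem 2)

Constants in this section depend only on $N,s,R,L$ and a parameter $\epsilon\in(0,1)$.

### A. Stability of the Decomposition into Cost and Optimizer

**Proposition 3.** Let $J$ satisfy A3, let $\|\tilde J\|_{C^{s+1}(\Theta^+)}\le L$, and let $\Psi,\tilde\Psi$ satisfy A4. Suppose that on $\Theta^+$,

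$$w:=\tilde\Psi\circ\nabla\tilde J-\Psi\circ\nabla J=w_1+w_2,\qquad\|w_1\|_*\le\delta_1,\quad\|w_2\|_\infty\le\delta_2,$$

and that $\tau=\delta_1+\delta_2>0$ is below a sufficiently small constant. Then there is $a\in[1/C,C]$ such that for every $t\in(0,1]$,

$$\operatorname{osc}(\tilde J-aJ)\le C\Big(t^{s+1}+\delta_1\int_t^1r^{-N/2}dr+\tau^{1-\epsilon}\Big),\tag{7}$$

and

$$\sup_{|p|\le\sqrt NL}|\tilde\Psi(ap)-\Psi(p)|\le C\tau^{1-\epsilon}.\tag{8}$$

*Proof.* We repeatedly use the exact identity

$$\tilde\Psi(q)-\tilde\Psi(q')=A(q,q')(q-q'),\qquad A(q,q')=\int_0^1D\tilde\Psi(q'+r(q-q'))\,dr.\tag{9}$$

On bounded sets, $A$ and $A^{-1}$ have bounded derivatives of each fixed order, by A4 and Cauchy's estimates. Since (9) has no remainder, it can be used in weak norms.

*Step 1. Passing to gradient coordinates.* By A3 and the inverse function theorem, there is a cube $B$ of fixed side, centered at $\nabla J(x_1)$, on which $\nabla J$ has inverse branches $\vartheta_1,\vartheta_2,\vartheta_3$. They satisfy $|\vartheta_i-x_i|<1/2$ and $\|\vartheta_i\|_{C^s}\le C$. After shrinking $B$ by a fixed factor, the matrices $H_i(p)=\nabla^2J(\vartheta_i(p))$ have $\varrho\ge1/(2L)$ throughout $B$.

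For $\phi\in C_c^k(B)$,

$$\int_B(w\circ\vartheta_i)\,\phi=\int_{\vartheta_i(B)}w\cdot(\phi\circ\nabla J)\,|\det\nabla^2J|.$$

The factor multiplying $w$, extended by zero, is $C\|\phi\|_{C^k}$ times a test function of radius one. Hence

$$|w\circ\vartheta_i|_{-k}\le C\tau.\tag{10}$$

*Step 2. The optimizer cancels between twins.* Put $\chi_i=\nabla\tilde J\circ\vartheta_i$, $\chi=\chi_1$ and $e_i=\chi_i-\chi$. These maps are bounded in $C^s$. Since

$$w(\vartheta_i(p))=\tilde\Psi(\chi_i(p))-\Psi(p),\tag{11}$$

identity (9) gives

$$e_i=A(\chi_i,\chi)^{-1}(w\circ\vartheta_i-w\circ\vartheta_1).$$

By (6) and (10), $|e_i|_{-k}\le C\tau$.

*Step 3. Rigidity.* Write $D\chi=\lambda I+W$, where $W$ is trace-free and $(D\chi)_{lj}=\partial_j\chi^l$. The matrix $D\chi_iH_i=\nabla^2\tilde J(\vartheta_i)$ is symmetric. Therefore

$$S_i(W)=-S_i(De_i),\qquad i=1,2,3.$$

On trace-free matrices, $S=(S_1,S_2,S_3)$ has the left inverse $(S^*S)^{-1}S^*$. As a function of $p$, it is bounded in $C^{s-1}$, because $\varrho\ge1/(2L)$. Since $s-1\ge k+1$, (6) gives $|W|_{-k-1}\le C\tau$.

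As in the classical proof of Korn's inequality, we commute derivatives. For $l\ne j$,

$$\partial_j\lambda=\partial_j(\partial_l\chi^l-W_{ll})=\partial_lW_{lj}-\partial_jW_{ll}.$$

Thus $|\nabla\lambda|_{-k-2}\le C\tau$. Apply Lemma 2 first to $\lambda$, with $a=\int\lambda\phi_0$, and then to $\chi-ap$, with $b=\int(\chi-ap)\phi_0$. This gives $|a|,|b|\le C$ and

$$|\chi-ap-b|_{-k-2}\le C\tau.\tag{12}$$

*Step 4. Calibrating the optimizer.* Let $G(p)=\tilde\Psi(ap+b)-\Psi(p)$. This map is entire, with the growth required in Lemma 3. By (9) and (11), on $B$,

$$G=A(ap+b,\chi)(ap+b-\chi)+w\circ\vartheta_1.$$

The matrix factor is bounded in $C^s$, and $s\ge k+2$. So (6), (10) and (12) give $|G|_{-k-2}\le C\tau$. Lemma 3 yields

$$\sup_{|p|\le\sqrt NL}|G(p)|\le C\tau^{1-\epsilon}.\tag{13}$$

Since $G(0)=\tilde\Psi(b)=A(b,0)b$, we obtain $|b|\le C\tau^{1-\epsilon}$. This proves (8).

For a unit vector $e$, A4 gives $\langle\Psi(e),e\rangle\ge L^{-1}\exp(-L)$. By (8), $\langle\tilde\Psi(ae),e\rangle$ is at least half this value when $\tau$ is small. The function $r\mapsto\langle\tilde\Psi(re),e\rangle$ is increasing, vanishes at zero, and has a bounded derivative on bounded sets. Hence $a\ge1/C$.

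*Step 5. Integrating the gradient.* Let $u=\tilde J-aJ-\langle b,\cdot\rangle$. On $\Theta^+$, identity (9) gives

$$\nabla u=A(\nabla\tilde J,a\nabla J+b)^{-1}\,(w-G\circ\nabla J).$$

By (13), we can therefore write $\nabla u=g_1+g_2$ with $\|g_1\|_*\le C\delta_1$ and $\|g_2\|_\infty\le C\tau^{1-\epsilon}$.

Choose a smooth kernel $\mathcal K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,s$. For $x\in\Theta$ and $r\le1$, set $u_r(x)=\int u(x+ry)\mathcal K(y)\,dy$. Taylor's theorem gives $|u-u_t|\le Ct^{s+1}$. Also,

$$|\partial_ru_r(x)|=\Big|\int\langle\nabla u(x+ry),y\rangle\mathcal K(y)\,dy\Big|\le C(\delta_1r^{-N/2}+\tau^{1-\epsilon}).$$

Indeed, each rescaled kernel $y_l\mathcal K(y)$ has bounded $L^1$ norm and is $Cr^{-N/2}$ times a test function of radius $r$. In the same way, $|\nabla u_1|\le C\tau^{1-\epsilon}$ on $\Theta$. Finally,

$$u=(u-u_t)-\int_t^1\partial_ru_r\,dr+u_1.$$

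Together with the bound on $b$, this proves (7). $\blacksquare$

### B. Controlling the Statistical Error

Put $\delta=\sqrt{\log n/n}+\kappa$ and $t=\delta^{2/(2s+N)}$. Then $t\ge h$ and $\delta=t^{s+N/2}$. We may assume that $\delta$ is below a small constant, since otherwise both conclusions hold trivially with $a=1$.

Let $v=\Psi\circ\nabla J$, $\hat v=\hat\Psi\circ\nabla\hat J$ and $w=\hat v-v$. Note that $\|w\|_{C^s}\le C$. Assume coverage and the event of Lemma 4. Then $\|\mathcal E[v]\|_*\le C\delta$. The true pair is a candidate in Algorithm 1, so

$$w_1:=\mathcal E[\hat v]-\mathcal E[v]\quad\text{satisfies}\quad\|w_1\|_*\le C\delta.$$

On each cell, $w_1$ is an average of values of $w$ in that cell. Hence $w_2=w-w_1$ satisfies

$$\|w_2\|_\infty\le C\Delta\|Dw\|_\infty.\tag{14}$$

To bound $Dw$, fix $x\in\Theta^+$ and a coordinate $l$. Choose a ball of radius $t$ inside $\Theta^+$ whose center is within $\sqrt Nt$ of $x$. By finite-dimensional duality and scaling, there is a smooth $\phi$ supported in this ball such that:

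- $\int\phi P=\partial_lP(x)$ for all polynomials $P$ of degree less than $s$;
- $|\partial^\alpha\phi|\le Ct^{-N-1-|\alpha|}$ for $|\alpha|\le k$.

Apply this to the Taylor polynomial of $w$ at $x$, and take the supremum over $x$ and $l$. By (14),

$$\|Dw\|_\infty\le C\big(t^{s-1}+\delta t^{-N/2-1}+t^{-1}\Delta\|Dw\|_\infty\big).$$

Since $\Delta\le t^{2+1/N}$ and $t$ is small, the last term can be absorbed. Thus $\|Dw\|_\infty\le Ct^{s-1}$, and $\|w_2\|_\infty\le Ct^{s+1+1/N}$.

We now apply Proposition 3 with $\delta_1=C\delta$ and $\delta_2=Ct^{s+1+1/N}$.

- If $N\ge3$, then $\tau\le Ct^{s+1+1/N}$. Choose $\epsilon$ with $(1-\epsilon)(s+1+1/N)\ge s+1$. Every term in (7) and (8) is then at most $Ct^{s+1}=C\delta^\gamma$.
- If $N=2$, then $\tau\le C\delta$, and the integral in (7) is $O(\log(1/\delta))$. Taking $\epsilon=1-\gamma$ bounds both expressions by $C\delta^\gamma$.

It remains to normalize. On a subcube of $\Theta$ of side $r$ containing $x_1$, the quadratic Taylor polynomial of $J$ at $x_1$ has oscillation at least $r^2/C$. The remainder is at most $Cr^3$. A small fixed $r$ gives $\operatorname{osc}J\ge1/C$. The elementary inequality

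$$\sup_\Theta|f^\sharp-g^\sharp|\le\frac{2\operatorname{osc}(f-g)}{\operatorname{osc}g},$$

with $f=\hat J$ and $g=aJ$, now proves (4). $\blacksquare$

## IX. Conclusion

A non-convex landscape presents the same gradient to the learner in several places, and comparing those places separates the optimizer from the cost. For general first-order learners, this identifies the cost exactly on its twin set. For standard optimizers with a Gaussian noise component, it recovers the whole explored landscape at the rate available to an observer with gradient access.

We leave open an efficient recursive implementation, sharp rates on the twin set without analyticity, and identification when the noise law depends on the position.

## Appendix

### A. Proof of Theorem 1

Write $F=\nabla J$ and $H=\nabla^2J$. We use Sard's theorem and the mod 2 degree [16]. We also use the Jordan–Brouwer theorem: a compact connected smooth hypersurface in $\mathbb R^N$ has exactly two complementary components, and is the boundary of each.

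*Compactness and parity.* Let $H\succeq\mu I$ for $|x|\ge R_0$, and $H\succeq-\ell I$ everywhere, with $\ell\ge0$. For $x\ne y$, put $u=(x-y)/|x-y|$. Then $\langle F(x)-F(y),u\rangle$ is the integral of $u^{\mathsf T}Hu$ along the segment from $y$ to $x$.

This integral is positive if the segment misses the ball of radius $R_0$. Otherwise it is at least $\mu(|x|-R_0)-2\ell R_0$. Hence

$$\Omega\subset\{|x|\le R_0(1+2\ell/\mu)\}.\tag{15}$$

Taking $y=0$ shows that $\langle F(x),x\rangle/|x|\to\infty$. So every function $J-\langle p,\cdot\rangle$ attains its minimum, and $F$ is onto. Also, the linear homotopy from $F$ to the identity is proper. Each regular value of $F$ therefore has a finite, odd number of preimages.

*Points without twins.* If $x$ has no twin, it is the only stationary point of $J-\langle F(x),\cdot\rangle$, and hence its global minimizer. Thus $J$ agrees with its convex envelope at $x$, and $H(x)\succeq0$. We claim:

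$(\ast)$ If points without twins are dense in an open set $O$, then $H\succ0$ on $O$.

By continuity, $H\succeq0$ on $O$. If $H(x)u=0$ for a unit vector $u$, then $u^{\mathsf T}H(\cdot)u$ has a local minimum at $x$. Its gradient $\nabla^3J(x)[u,u,\cdot]$ then vanishes, contradicting A2(b). This proves $(\ast)$.

It follows that $F$ maps $\Omega^c$ diffeomorphically onto an open set. Moreover, $F^{-1}(F(E))=E$ for every $E\subset\Omega^c$.

*Density of rigid triples.* Let $\mathcal G$ be the set of regular values for which A2(c) holds. It has full measure. Since $F$ is a local diffeomorphism on a dense open set, $X=F^{-1}(\mathcal G)$ is dense. By parity, any point of $X$ that has a twin belongs to a rigid triple.

Let $x,y$ be twins, and let $O$ be a small ball about $x$ with $y\notin\bar O$. Suppose that no point of $O\cap X$ has a twin. By $(\ast)$, the set $F(O)$ is open. It contains $F(y)$, so it contains $F(y')$ for some $y'\in X\setminus\bar O$ near $y$. Then $y'$ has a twin in $O\cap X$, a contradiction. Hence points of rigid triples are dense in $\Omega$.

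*Twins lie in one component.* Suppose that twins $x,y$ lie in different components of the compact set $\Omega$. Then $\Omega$ is a disjoint union of compact sets $K_1\ni x$ and $K_2\ni y$. Choose a smooth compactly supported function equal to $1$ on $K_1$ and $0$ on $K_2$. A regular level in $(0,1)$ gives a compact hypersurface disjoint from $\Omega$.

A transversal path from $x$ to $y$ crosses this hypersurface an odd number of times. It therefore crosses some connected component $\Gamma$ an odd number of times. So $x$ and $y$ lie in the two different components of $\mathbb R^N\setminus\Gamma$.

Since $\Gamma\subset\Omega^c$, the image $F(\Gamma)$ is a compact connected hypersurface, and $F$ maps $\mathbb R^N\setminus\Gamma$ onto $\mathbb R^N\setminus F(\Gamma)$. The images of the two components are connected and share the point $F(x)=F(y)$. Thus $\mathbb R^N\setminus F(\Gamma)$ is connected, contradicting the Jordan–Brouwer theorem. This proves (i).

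*Proof of (ii).* Put $\tilde F=\nabla\tilde J$ and $\tilde H=\nabla^2\tilde J$. By weak continuity,

$$Q(\cdot\mid F(x))=\tilde Q(\cdot\mid\tilde F(x))\quad\text{for every }x.\tag{16}$$

Since $\tilde Q$ is injective, twins of $J$ are twins of $\tilde J$.

By A2(a), the function $\lambda=\operatorname{tr}(\tilde HH)/\|H\|_F^2$ is smooth on $\mathbb R^N$. Lemma 1(b) gives $\tilde H=\lambda H$ and $\nabla\lambda=0$ at every point of a rigid triple. By density, both identities hold on $\Omega$.

A smooth function is constant on any connected set of its critical points, since the image is an interval that is null by Sard's theorem. Apply this fact three times on a component of $\Omega$:

- $\lambda$ equals a constant $a$;
- each coordinate of $\tilde F-aF$ is constant, so $\tilde F=aF+b$;
- $\tilde J-aJ-\langle b,\cdot\rangle$ is constant.

This proves (2).

Suppose now that both learners are analytic and $J$ is non-convex. By (i), a rigid triple exists. Lemma 1(b) and (16) give $Q(\cdot\mid p)=\tilde Q(\cdot\mid ap+b)$ on an open set of $p$, and hence for all $p$. By (16) and injectivity, $\tilde F=aF+b$ everywhere.

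Suppose finally that both learners are descending. At a stationary point, (16) gives $\tilde\Psi(b)=0$, so $b=0$. The set $\Omega_0$ contains a non-stationary point, because it is connected and has more than one point, while the stationary points are finite in number. At a non-stationary point, $\tilde\Psi(aF)=\Psi(F)\ne0$. Thus $a\ne0$, and

$$0<\langle\tilde\Psi(aF),aF\rangle=a\langle\Psi(F),F\rangle.$$

Hence $a>0$. The same argument applies to the global relation.

*Proof of (iii).* Define $\chi(p)=p+t\nabla\varphi(F^{-1}(p))$ on $F(\Omega^c)$, and $\chi(p)=p$ elsewhere. This is a smooth compactly supported perturbation of the identity, so it is a diffeomorphism for small $|t|$. Since $F(\Omega)$ and $F(\Omega^c)$ are disjoint,

$$\nabla(J+t\varphi)=\chi\circ F\quad\text{everywhere.}$$

Compose every gradient argument of the learner's kernels with $\chi^{-1}$. The resulting learner is informative, and on $J+t\varphi$ it has exactly the transitions of the original learner on $J$.

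Under the additional hypotheses, $\chi(0)=0$. Also, $\langle\Psi(p),p\rangle$ has a positive lower bound on the compact set $F(\operatorname{supp}\varphi)$. Hence $\langle\Psi(p),\chi(p)\rangle>0$ for all $p\ne0$ when $|t|$ is small, so the new learner is descending. $\blacksquare$

### B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $D$ be an open ball containing $\{|x|\le R_0(1+4(\ell+\mu)/\mu)\}$, and let $\zeta=1$ on $D$. Restrict $q$ to a neighborhood of zero on which $\|\nabla^2(\zeta q)\|\le\mu/2$. Then A1 persists. By (15), all twins of $J+\zeta q$ lie in $D$, as do all points with singular Hessian.

Polynomials of degree at most $8$ realize arbitrary $3$-jets at one point. They also realize arbitrary $2$-jets at three distinct points: multiply a quadratic by the cubes of two affine functions, each vanishing at one of the other points but not at the given one.

We use the following dimension count. Let $T(z,q)$ be a submersion, with $z$ in a manifold of dimension $d$. Let $E$ be a finite union of submanifolds of codimension greater than $d$. Then $T^{-1}(E)$ has dimension smaller than that of the space of $q$. So for almost every $q$, the map $T(\cdot,q)$ misses $E$.

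A proper algebraic set is a finite union of submanifolds of positive codimension. The count therefore excludes each of the following conditions on $J+\zeta q$.

| Condition | $d$ | Codimension at least |
|---|---|---|
| $F=0$ and $\det H=0$ | $N$ | $N+1$ |
| $H=0$ | $N$ | $N(N+1)/2$ |
| Failure of A2(b) at $(x,u)$ | $2N-1$ | $2N$ |
| $\det H(x)=0$, for a fixed $x$ | $0$ | $1$ |
| Three distinct points with a fixed gradient $p$ that are not rigid | $3N$ | $3N+1$ |

The last row uses Lemma 1(a). Fubini's theorem, in $x$ and in $p$ for the last two rows, completes the proof. $\blacksquare$

*Proof of Proposition 2.* The function $U_1(g)=\mathbb E\,U(g+\xi')$ is convex, even and of at most quadratic growth. It is coercive, since $U_1\ge U$ by Jensen's inequality. Let $\varphi_\Sigma$ be the density of $\xi''$. Then $\Psi=\nabla(U_1*\varphi_\Sigma)$. This map is odd and entire, with the growth required by A4.

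For a unit vector $u$, the distribution $\partial_u^2U_1$ is an even nonnegative measure $\nu_u$. It is nonzero by coercivity. Therefore

$$\langle D\Psi(p)u,u\rangle=e^{-p^{\mathsf T}\Sigma^{-1}p/2}\int\cosh(g^{\mathsf T}\Sigma^{-1}p)\,\varphi_\Sigma(g)\,\nu_u(dg)\ \ge\ e^{-p^{\mathsf T}\Sigma^{-1}p/2}\langle D\Psi(0)u,u\rangle>0.$$

Compactness of the unit sphere gives A4.

The bound $|\Phi(p+\xi)-\Phi(p)|\le C(1+|\xi|)$ holds uniformly in $p$, which gives A5. Strict monotonicity of $\Psi$ makes the first-step law injective and the learner descending. The Gaussian component gives analyticity and weak continuity. $\blacksquare$

### C. Proofs of Technical Lemmas

*Proof of Lemma 2.* Let $E_l\phi=\psi_l(p_l)\int\phi\,dp_l$. Then

$$\phi-\phi_0\int\phi=\sum_l(I-E_l)E_{l+1}\cdots E_N\phi.$$

The $l$-th term has zero integral in $p_l$. It therefore equals $\partial_lf_l$ for some $f_l\in C_c^j(B)$ with $\|f_l\|_{C^j}\le C\|\phi\|_{C^j}$. Hence

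$$\int\Big(g-\int g\phi_0\Big)\phi=-\sum_l\int(\partial_lg)f_l.\qquad\blacksquare$$

*Proof of Lemma 3.* It suffices to treat scalar $G$. Let $B'$ be a subcube on which $\phi_0$ has a positive lower bound. Legendre polynomials and their derivatives of fixed order grow at most exponentially in the degree on bounded sets. Expanding in them gives a constant $K_1$ such that every polynomial $T$ of degree less than $d$, with $d\ge1$, satisfies

$$\|T\|_{C^j(\{|p|\le\rho\})}\le K_1^d\|T\|_{L^2(B')}.$$

Testing $T$ against $\phi_0T$ gives

$$\|T\|_{L^2(B')}^2\le C|T|_{-j}\,K_1^d\|T\|_{L^2(B')}.$$

Consequently $\sup_{|p|\le\rho}|T|\le K^d|T|_{-j}$, with $K\ge2$ independent of $d$.

Set $\Lambda=K^{1/\epsilon}$, and let $T$ be the Taylor polynomial of $G$ at zero of degree $d-1$. Cauchy's estimate for $z\mapsto G(zp)$ on $|z|\le\Lambda$ gives $|G-T|\le C\Lambda^{-d}$ for $|p|\le\rho$. Hence

$$\sup_{|p|\le\rho}|G|\le CK^d(\tau+\Lambda^{-d}).$$

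Take $d=\lceil\log(1/\tau)/\log\Lambda\rceil$. Then $\Lambda^{-d}\le\tau$ and $K^d\le K\tau^{-\epsilon}$. $\blacksquare$

*Proof of Lemma 4.* Fix one coordinate of $Z$, and extend it by zero outside $\Theta^+$. For deterministic $\phi\in L^2$, we have $\int Z\phi=\sum_i\omega_i\varepsilon_i$. Here $\omega_i=m^{-1}\int_I\phi$ if $i\in V_I$, and $\omega_i=0$ otherwise. These weights are $\mathcal F_i$-measurable, and

$$\sum_i\omega_i^2\le\frac1m\sum_I\Big(\int_I\phi\Big)^2\le\frac{L}{n}\|\phi\|_2^2.$$

The exponential supermartingale from A5 shows that $\int Z\phi$ is sub-Gaussian with variance proxy $L^3\|\phi\|_2^2/n$. By linearity, the same holds for increments in $\phi$.

Group the test functions of radius $r\ge\Delta$ by dyadic radius, and by a net of centers at that radius. There are at most $C\Delta^{-N}\le Cn$ groups. Under an $L^2$-isometric rescaling, each group becomes a uniformly bounded set of $C^k$ functions on a fixed ball.

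Such a set has metric entropy at most $C\eta^{-N/k}$ at scale $\eta$ [17, Theorem 2.7.1]. Since $N/k<2$, the square root of this entropy is integrable at zero. Dudley's tail bound [18, Theorem 8.1.6] then bounds the supremum over one group by $C(1+x)/\sqrt n$, with probability at least $1-2e^{-x^2}$. Take $x=C\sqrt{\log n}$ and a union bound.

For smaller radii, apply the sub-Gaussian bound to each function $\Delta^{-N/2}\mathbf 1_I$. A union bound gives $\|Z\|_\infty\le C\Delta^{-N/2}\sqrt{\log n/n}$. A test function of radius $r<\Delta$ has $L^1$ norm at most $C\Delta^{N/2}$, which gives the required bound. The constants can be chosen so that the total failure probability, over all coordinates, is at most $1/n$. $\blacksquare$

### D. Proof of Theorem 3

We use a standard hypercube construction. Let $J_0$ satisfy A3 with $L/2$. Choose a closed cube in $\Theta$ that avoids the rigid triple and on which $J_0$ lies strictly between its extreme values over $\Theta$.

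In this cube, place $M\asymp t^{-N}$ bumps with disjoint supports,

$$f_j=c_0t^{s+1}f((\cdot-z_j)/t),$$

where $f\in C_c^\infty$ and $f(0)=1$. For small $c_0$ and $t$, each cost $J_\sigma=J_0+\sum_j\sigma_jf_j$, with $\sigma\in\{\pm1\}^M$, satisfies A3 and has the same extreme values as $J_0$. So for a small constant $c'$, an estimate of $J_\sigma^\sharp$ with uniform error below $c't^{s+1}$ determines every sign.

Give $\sigma$ the uniform prior, and let $g_i$ be the observed gradients. Because the supports are disjoint, the posterior is proportional to $\exp(\sum_j\sigma_j\ell_j)$, where

$$\ell_j=\sum_i\langle g_i-\nabla J_0(\theta_i),\nabla f_j(\theta_i)\rangle.$$

This holds for adaptive queries as well. Under the posterior the signs are independent, and any guess of $\sigma_j$ is wrong with probability at least $\frac12e^{-2|\ell_j|}$. By Jensen's inequality, all guesses are right with posterior probability at most

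$$\exp\big(-\tfrac12Me^{-2\bar\ell}\big),\qquad\bar\ell=\frac1M\sum_j|\ell_j|.$$

Let $T_j=\sum_i|\nabla f_j(\theta_i)|^2$. Then $\ell_j$ is $\sigma_jT_j$ plus a martingale sum with variance $\mathbb ET_j$. Moreover, $M^{-1}\sum_jT_j\le\bar T:=Cnt^{2s+N}$. Thus $\mathbb E\bar\ell\le\bar T+\sqrt{\bar T}$.

Take $t=c_1(\log n/n)^{1/(2s+N)}$ with $c_1$ small. For large $n$, this gives $\mathbb E\bar\ell\le\frac1{16}\log M$. By Markov's inequality, $\bar\ell\le\frac14\log M$ with probability at least $3/4$. The probability of recovering every sign is therefore at most

$$\tfrac14+e^{-\sqrt M/2}\le\tfrac12$$

for large $n$. This is an average over $\sigma$, so the claimed bound holds for at least one $J_\sigma$. $\blacksquare$
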